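\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mN}{\mathcal N}
\newcommand{\mR}{\mathcal R}
\newcommand{\mS}{\mathcal S}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\coS}{\langle\mathcal S\rangle}

\begin{document}
\title{A Square-Root Law for the Number of Queues in Switched Networks with Bounded Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Proportional Scheduler is maximum stable in multihop switched networks with fixed routing, and it keeps only one queue per outgoing link. We determine how much further the number of queues can be reduced. Suppose that nodes have out-degree at most $d$, that arrivals are i.i.d.\ over time, and that a node sends at most $b$ and receives at most $b$ packets per slot. Packets cannot be moved between the queues of a node. For fixed $b$, the number of queues per node that maximum stability requires, in the worst network, is of order $\sqrt d$. For $b=1$ it lies between $\sqrt d-\frac12$ and $(3\sqrt6+o(1))\sqrt d$.

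The upper bound is attained with FIFO queues by a policy that reads only the next hop of each packet and does not know the arrival rates. In particular, an $N\times N$ input-queued switch has $100\%$ throughput with $O(\sqrt N)$ FIFO queues per input and no speedup. The policy is centralized and its delays are very large. The lower bound covers FIFO, LIFO and random-order queues. It also shows that the bound on batches is needed: when $b$ is large enough, there are networks in which fewer than $d$ queues fail at any given positive load.
\end{abstract}

\section{Introduction}

In a switched network only certain sets of links can transmit together. A policy is maximum stable if it stabilizes every load in the interior of the network's capacity region. The BackPressure policy of Tassiulas and Ephremides \cite{TE} has this property, and it keeps a queue at each node for every route or destination. Walton \cite{W} showed that the fluid model of the Proportional Scheduler is maximum stable with just one queue for each outgoing link. Bramson, D'Auria and Walton \cite{BDW} proved positive recurrence when these queues are first-in, first-out (FIFO). Other per-link policies are studied by Ji, Joo and Shroff \cite{JJS} and by Li and Srikant \cite{LS}.

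A queue per link looks like the natural limit. When packets for different links share a queue, the packet at the head blocks those behind it. For a large input-queued switch with one FIFO queue per input, Karol, Hluchyj and Morgan \cite{KHM} found that this reduces the saturation throughput to $2-\sqrt2$. Dividing the outputs among several queues recovers part of the loss \cite{KK}. The standard way to recover all of it is to give each output its own queue at each input \cite{MMAW}. To our knowledge, every policy known to be maximum stable for general schedule sets uses at least one queue per link.

This paper asks for the least number of queues that will do. When batches are bounded, the answer is of the order of the square root of the number of outgoing links.

\subsection{Policies and Results}

Each node has $k$ queues. An arriving packet is written to a queue of the policy's choice and stays there until it is transmitted. Only the head of a queue can be transmitted. Let $d$ bound the out-degree of the nodes, and let $b$ bound the number of packets that a node sends, and the number that it receives, in one slot. External arrivals are i.i.d.\ over time and count towards the second bound. Let $k^*(d,b)$ be the least $k$ for which every such network has a maximum stable policy. We prove that
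\[
\sqrt d-\tfrac12<k^*(d,1)\le(3\sqrt6+o(1))\sqrt d\qquad(d\to\infty),
\]
and that $k^*(d,b)=\Theta(\sqrt d)$ for every fixed $b$.

The lower bound is a counting argument. A node makes two choices for each packet: which queue to write to and which queue to read from. If the node has little influence on the schedule, these $k^2$ possibilities must account for the $d$ possible next links.

The upper bound rests on a result about words. The next links of the packets arriving at a node form one random word, and the links that the schedule offers to the node form another. A FIFO queue carries a common subsequence of the two. We show that $O(\sqrt d)$ disjoint common subsequences, chosen online, cover all but a vanishing fraction of both words.

\subsection{Contributions}

The main difficulty is that the number of queues must not grow as the load approaches capacity. Parallel queues have long been linked to monotone subsequences \cite{T}, and a random permutation of length $d$ splits into $O(\sqrt d)$ of these (see \cite{G} for this and related decompositions). Kiwi, Loebl and Matou\v sek \cite{KLM} proved that one common subsequence of two long uniform words covers a fraction of about $2/\sqrt d$. These facts suggest that $\sqrt d$ queues can carry a constant fraction of the traffic. But removing one subsequence after another suggests that $\sqrt d\log(1/\epsilon)$ queues are needed to leave a fraction $\epsilon$, and this would not give maximum stability.

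We avoid the logarithm by passing the two words through the queues in opposite orders, as in a counter-current heat exchanger. A queue that sees a depleted arrival word then sees a nearly complete schedule word, and conversely. Within one queue we accept a packet when its partner lies in a short window, an idea familiar from the online selection of monotone subsequences \cite{SS}. To pass to multihop networks we make the input of every node i.i.d.\ again, in the spirit of Burke's theorem \cite{B}, using the standard device of virtual packets.

In summary:
\begin{itemize}
\item For fixed $b$, we reduce the number of queues sufficient for maximum stability from $d$ to $O(\sqrt d)$. This holds for multihop networks with fixed routes and arbitrary schedule sets.
\item We prove a lower bound of the same order. For $b=1$ the two bounds are within a factor $3\sqrt6+o(1)$, which is less than $7.4$ for large $d$.
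\item We show that with no bound on $b$, the count of one queue per link in \cite{W} cannot be reduced by even one queue.
\end{itemize}
Like the Proportional Scheduler, our policy needs only next-hop information. Unlike it, our policy is centralized and uses a large memory and very long frames. It establishes a limit and is not a practical design.

\subsection{Organization}

Section \ref{s:not} describes the networks and Section \ref{s:pol} the policies. Section \ref{s:main} states the results. The lower bound is proved in Section \ref{s:low}. Section \ref{s:up} derives the upper bound from the result on words, which is proved in Section \ref{s:words}.

\section{Switch Network Notation}\label{s:not}

Time is slotted. A network has a finite set of nodes $\mN$, a set of directed links $\mJ$, and a set of routes $\mR$. A route is a path that repeats no link. A schedule $\sigma\in\mathbb Z_+^{\mJ}$ gives the number of packets sent on each link in a slot. The set $\mS$ of schedules is finite, contains the unit vectors, and is closed under lowering coordinates. Its convex hull is $\coS$.

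In slot $t$, $a_r(t)$ packets arrive at the first node of route $r$. The vectors $(a_r(t):r\in\mR)$ are i.i.d.\ in $t$, and their coordinates may be dependent. We write $\bar a_r$ for the means. The \emph{load} is the vector $\bar a$ with coordinates $\bar a_j=\sum_{r\ni j}\bar a_r$, $j\in\mJ$. We write $Q(t)$ for the total number of packets in the network after slot $t$.

A network is a \emph{$(d,b)$-network} if each node $n$ has the following properties.
\begin{itemize}
\item It has at most $d$ outgoing links, and no schedule makes it send more than $b$ packets.
\item For a given integer $e_n\in[0,b]$, it has at most $e_n$ external arrivals per slot, and no schedule delivers more than $b-e_n$ packets to it.
\end{itemize}
The bound on external arrivals is a restriction compared with \cite{W}, which assumes only a finite variance. An $N\times N$ input-queued switch with at most one arrival per input per slot is an $(N,1)$-network. A multihop network of out-degree $d$ in which each node can send one packet, receive one, and admit one from outside in each slot is a $(d,2)$-network.

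\section{Switch Policies}\label{s:pol}

\subsection{Policies with $k$ Queues}

Under a \emph{$k$-queue policy} each node has $k$ queues of unlimited size. In each slot the policy first reads packets, one at a time, from the heads of queues. Each packet read is sent on its next link, and the numbers sent must form a schedule in $\mS$. Then the packets that have reached a node and have a further link to cross are presented in uniformly random order. The policy writes each in turn to one of that node's queues. Packets are never dropped, and never moved between the queues of a node. The policy may be randomized and may have memory.

Queues are \emph{blind}. This means that the packet at the head of a queue is determined by the current slot, by the times and order of the earlier writes to and reads from that queue, and by random numbers independent of the arrivals. FIFO, last-in first-out (LIFO), and the random order of service used in \cite{W} are all blind.

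Suppose the queue contents and the policy's memory form a countable Markov chain. The chain may be reducible, so we call it \emph{positive recurrent} if some finite set of states is visited, at a positive time, after a finite expected wait from every state. The policy is \emph{maximum stable} if the chain is positive recurrent for every arrival law that respects the bounds $e_n$ and has $\bar a$ in the interior of $\coS$.

\subsection{Common Direction Example}

The \emph{common direction network} has $m$ source nodes. Each has $d$ links, numbered $1,\dots,d$, leading to separate sinks, and every route is a single link. A schedule chooses one direction $c\in\{1,\dots,d\}$ and lets each source send up to $b$ packets on its link number $c$. This is a $(d,b)$-network, with $e_n=b$ at the sources and $e_n=0$ at the sinks.

At \emph{load $\rho$}, each source receives an independent Binomial$(b,\rho)$ number of packets in each slot, and the packets choose their directions independently and uniformly. Then $\bar a_j=\rho b/d$ for every $j$, so $\bar a$ is in the interior of $\coS$ for $0<\rho<1$.

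\section{Main Results}\label{s:main}

\begin{theorem}\label{t:low}
Let $1\le k<d$, $b\ge1$ and $0<\rho<1$. Suppose that either
\[
\text{(i)}\quad (d/k)^{\rho b}>\binom{k+b}{b},\qquad\text{or}\qquad\text{(ii)}\quad b=1\ \text{ and }\ \rho\ge ek^2/d .
\]
Consider the common direction network at load $\rho$, started empty. If $m$ is large enough, then under every $k$-queue policy $\liminf_{T\to\infty}Q(T)/T\ge1$ almost surely.
\end{theorem}

\begin{theorem}\label{t:up}
There are integers $\kappa(d)\le(3\sqrt6+o(1))\sqrt d$ such that every $(d,b)$-network has a maximum stable policy with $b\kappa(d)+1$ FIFO queues per node. The policy depends on neither the routes nor the arrival law, and it reads only the next link of each packet.
\end{theorem}

\begin{corollary}
Let $k^*(d,b)$ be the least $k$ for which every $(d,b)$-network has a maximum stable $k$-queue policy. Then
\[
\min\Big\{\frac d{2e},\sqrt{\frac{bd}{2e}}\Big\}\le k^*(d,b)\le b\kappa(d)+1
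\qquad\text{and}\qquad k^*(d,1)>\sqrt d-\tfrac12 .
\]
Moreover, given $d$ and $\rho\in(0,1)$, for all large $b$ there is a $(d,b)$-network that no policy with fewer than $d$ queues stabilizes at load $\rho$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{t:up}. The lower bounds are trivial if $k=k^*(d,b)\ge d$. Otherwise (i) must fail for every $\rho<1$, so
\[
d\le k\binom{k+b}{b}^{1/b}\le ek+\frac{ek^2}{b}.
\]
This gives the first lower bound. For $b=1$ the first inequality reads $d\le k(k+1)$, which gives the second. For the last claim, $\binom{k+b}b$ is a polynomial in $b$, so (i) holds for large $b$.
\end{proof}

Theorem \ref{t:up} is derived from a result on words. For words $X$ and $Y$, a \emph{pair} consists of a position of $X$ and a position of $Y$ that carry the same letter. A \emph{chain} is a set of pairs that is strictly increasing in both coordinates, that is, a common subsequence. Chains are \emph{disjoint} if no position is used twice. A rule for building chains is \emph{online in $X$} if it knows $Y$ from the start and reads $X$ from left to right. On reading a letter it must either name its partner and its chain, or leave it unpaired for good.

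\begin{theorem}\label{t:words}
There are integers $\kappa(d)\le(3\sqrt6+o(1))\sqrt d$ with the following property. Fix a positive probability vector $p$ on at most $d$ letters. Let $X$ and $Y$ be independent words of length $N$ whose letters are i.i.d.\ with law $p$. Then there is a randomized rule, online in $X$, that builds $\kappa(d)$ disjoint chains and leaves an expected $o(N)$ letters unpaired as $N\to\infty$.
\end{theorem}

Note that $\kappa(d)$ depends neither on $p$ nor on how small the unpaired fraction is. Almost perfect decompositions of a single word into identical subsequences were found by Axenovich, Person and Puzynina \cite{APP}, when the number of subsequences is at least the number of letters.

\section{Proof of Theorem 1}\label{s:low}

We show that an execution which keeps the queues short is a compressed description of the arrivals. For $0<z\le1$ let
\[
G(z)=\sum_{l=0}^b\binom{k+l-1}{l}z^l .
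\]
This is the sum of $z^{l_1+\dots+l_k}$ over all ways to read $l_1,\dots,l_k$ packets from $k$ queues with $l_1+\dots+l_k\le b$. Under either hypothesis there is a $z\in(0,1]$ with
\begin{equation}\label{e:z}
\rho b\log(dz/k)>\log G(z).
\end{equation}
For (i) take $z=1$, since $G(1)=\binom{k+b}b$. For (ii) take $z=ek/d\le\rho$. The left side is then $\rho$ and the right side is $\log(1+ek^2/d)<\rho$.

Condition on the number of arrivals at each source in each slot, and on the random numbers used by the queues. Let $M$ be the number of arrivals in the first $T$ slots. The list of their directions, taken at each source in order of presentation, is uniform on $d^M$ possibilities. For an execution with $Q(T)\le T$, record the following.
\begin{enumerate}
\item The queue to which each packet is written. There are at most $k^M$ possibilities.
\item The number of packets read from each queue in each slot. These numbers sum to at most $M$, so there are at most $z^{-M}G(z)^{mT}$ possibilities.
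\item The direction of each slot. There are at most $d^T$ possibilities.
\item The directions of the packets still present after slot $T$. Given items 1 and 2, there are at most $d^T$ possibilities.
\end{enumerate}
Because the queues are blind, items 1 and 2 determine which packets have left and in which slots. Items 3 and 4 then determine the whole list of directions. So the conditional probability that some execution achieves $Q(T)\le T$ is at most
\[
\Big(\frac k{dz}\Big)^{M}G(z)^{mT}d^{2T}.
\]
Almost surely $M/T\to m\rho b$. By \eqref{e:z}, the bound decays exponentially in $T$ once
\[
m\big(\rho b\log(dz/k)-\log G(z)\big)>2\log d .
\]
The Borel--Cantelli lemma completes the proof. \qed

\section{Proof of Theorem 2}\label{s:up}

We first describe finite plans, each of which handles most of the traffic and sets the rest aside. We then use Theorem \ref{t:words} to find a good plan for each arrival law. Finally we give one policy that finds a good plan for itself.

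\subsection{Plans}

Each node with an outgoing link has $b$ \emph{banks} of $\kappa(d)$ FIFO queues, and one \emph{spare} FIFO queue. A packet arriving from outside or from a bank may be \emph{rejected}, that is, written to the spare queue. It then uses spare queues for the rest of its route.

Rejected packets move only in \emph{clearing slots}. In such a slot the banks are silent, and the head of the first nonempty spare queue, if there is one, is transmitted. Let $W$ be the total number of hops that the packets in spare queues have left. A rejection raises $W$ by at most $|\mJ|$. A clearing slot lowers it by one if it is positive.

A \emph{plan} is a randomized rule for running the banks for a fixed number of slots. It declares the clearing slots, chooses the bank transmissions, and writes or rejects the packets that arrive from outside or from banks. It sees only the arrivals of these packets and their next links. It starts with empty banks and must finish with empty banks, whatever it sees. The \emph{score} of a run is
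\[
\#\{\text{clearing slots}\}-|\mJ|\cdot\#\{\text{rejected packets}\}.
\]
Successive runs of a plan have i.i.d.\ scores. Every packet rejected in a run entered the network during that run. So the score per slot is bounded in absolute value by a constant $c_0$ that depends only on the network.

\begin{proposition}\label{p:plan}
If $\bar a$ is in the interior of $\coS$, then some plan has positive expected score.
\end{proposition}

\subsection{A Plan with Positive Score}

\begin{proof}[Proof of Proposition \ref{p:plan}]
Since $\bar a$ is interior, every $\bar a_j$ is positive, and there is a law $\mu$ on $\mS$ with mean $\bar a$ and $\delta:=\mu(\{0\})>0$. At the start, the plan draws a schedule from $\mu$ independently for each of its slots. The slots with the zero schedule are the clearing slots.

\emph{Tickets.} A schedule $\sigma$ issues $\sigma_j$ tickets for link $j$. In each slot, a node's tickets are dealt to its banks by a uniformly random injection. Every ticket will carry a packet. If no packet has been assigned to a ticket for $j$, the plan creates a \emph{virtual} packet for it, whose route is $r\ni j$ with probability
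\[
\pi_j(r)=\bar a_r/\bar a_j .
\]
Virtual packets exist only in the plan's memory. They follow their routes like real ones, and are erased if rejected. In each slot, the real and virtual packets that reach a node and have a next link, apart from those already rejected, are dealt to its banks by another uniformly random injection. Both injections exist in a $(d,b)$-network. Thus a bank gets at most one ticket and one packet per slot.

\emph{Periods.} Number all the banks in the network $v=0,\dots,V-1$. The plan consists of periods of $N$ slots each. They are labelled $(h,u)$, with $0\le h\le H$ and $0\le u<R$, and occur in lexicographic order. For bank $v$, the \emph{target} of period $(h,u)$ is
\[
(h+1,\;u+vV^h),
\]
if that period exists. In that case $(h,u)$ is a \emph{source} of its target.

If a period has no target for bank $v$, the packets dealt to $v$ in that period are rejected. Otherwise let $X$ be the word of their next links, and let $Y$ be the word of the bank's tickets in the target period. Put $\lambda_v=\sum_j\bar a_j/b$ and $p_j=\bar a_j/(b\lambda_v)$, where $j$ ranges over the links leaving the bank's node. Apply Theorem \ref{t:words} with law $p$ and length $\lfloor\lambda_vN\rfloor$. To fit this length, truncate the words or pad them with independent letters of law $p$, and ignore pairs that use padding. A packet paired in chain $i$ is written to queue $i$ of the bank and is assigned to its partner ticket. Unpaired packets are rejected.

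The rule is online in $X$, so these decisions can be made on arrival. A bank's target is a strictly increasing function of the period, and chains preserve order. Hence each real packet is at the head of its queue when its ticket comes up. The real transmissions in a slot are dominated by its schedule, so they are feasible. The banks finish empty. All of this holds whatever the arrivals are, so we have a plan.

\emph{The inputs are i.i.d.} We claim that in every period:
\begin{quote}
(P) Given the period's schedules, the routes carried by its tickets are independent, and a ticket for $j$ carries route $r$ with probability $\pi_j(r)$.
\end{quote}
The \emph{own randomness} of a period consists of its schedules, injections and external arrivals, the routes of the virtual packets created in it, and the random numbers used in assigning packets to its tickets. The \emph{ancestors} of a period are its sources, their sources, and so on. The packets dealt to the banks in a period are determined by the own randomness of that period and of its ancestors.

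First we note a consequence of (P). The routes carried in a period do not depend on that period's external arrivals or on its packet injections. So if (P) holds in a period, the packets dealt to a bank in different slots of that period are i.i.d. For $j\in r$, the mean number of route $r$ packets reaching the start of $j$ in a slot is $\bar a_r$. Indeed, they come either from outside, or over the preceding link $j'$ at rate $\bar a_{j'}\pi_{j'}(r)$. It follows that the bank's word $X$ has Binomial$(N,\lambda_v)$ length and i.i.d.\ letters of law $p$. Moreover, given $X$, the routes of its packets are independent with laws $\pi_j$.

We now prove (P) by induction over the periods. Going back from $(h,u)$ through the banks $v_{h-1},\dots,v_g$ leads to the period
\[
\Big(g,\;u-\sum_{l=g}^{h-1}v_lV^l\Big).
\]
Base-$V$ expansions are unique, so different sequences of banks lead to different periods. Hence the sources of $(h,u)$, each taken with its ancestors, form disjoint sets of periods. The inputs that the different banks bring to $(h,u)$ are therefore independent of one another and of the own randomness of $(h,u)$.

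Condition on the banks' words $X$, and on the schedules, ticket injections and assignment random numbers of $(h,u)$. This fixes which packet is assigned to which ticket. By the induction hypothesis and its consequence above, the routes of these packets are still independent with laws $\pi_j$. The other tickets get fresh virtual packets with the same laws. This proves (P), including for periods that have no source.

\emph{The score.} In each slot, bank $v$ gets a ticket for $j$ with probability $\bar a_j/b$. So $Y$ has the same law as $X$, and it is independent of $X$. Both lengths differ from $\lambda_vN$ by $O(\sqrt N)$ in expectation. Given $\epsilon>0$, Theorem \ref{t:words} shows that for large $N$ each bank rejects an expected number of at most $\epsilon N$ packets in each period that has a target. For each bank, the fraction of periods with no target is at most $1/(H+1)+V^H/R$. The expected score per slot is therefore at least
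\[
\delta-|\mJ|\,V\Big(\epsilon+\frac1{H+1}+\frac{V^H}R\Big).
\]
This is positive if $\epsilon$ is small, $H$ is large, and $R$ is then taken large enough.
\end{proof}

\subsection{Positive Recurrence}

Arrivals are bounded, so there are finitely many deterministic plans of each length, and every plan is a mixture of these. List the mixtures with rational weights as $P_1,P_2,\dots$, in such a way that each appears infinitely often. Let $t_i$ be the length of $P_i$. The list depends on neither the routes nor the arrival law.

The policy works in epochs. An epoch starts with empty banks, a cleared memory, and some number $q$ of packets in the spare queues. Let $m\ge0$ be the largest integer with $m(t_1+\dots+t_m)\le\sqrt q$.
\begin{description}
\item[Test.] Run each of $P_1,\dots,P_m$ exactly $m$ times. Select the least $i\le m$ whose observed score per slot exceeds $1/i$. If there is none, select $i=1$.
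\item[Commit.] Run the selected plan $P_i$ exactly $\lfloor q/(2t_i)\rfloor+1$ times.
\end{description}
The queue contents and the memory needed within an epoch form a countable Markov chain. The following argument is a state-dependent drift criterion of the kind in \cite{MT}.

\begin{proof}[Proof of Theorem \ref{t:up}]
Fix an arrival law with interior load, and let $g_i$ be the expected score per slot of $P_i$. The expected score is linear in the mixture weights, so by Proposition \ref{p:plan} some rational mixture has positive expected score. It appears infinitely often in the list, so $g_{i^*}>1/i^*$ for some $i^*$.

As $q\to\infty$ we have $m\to\infty$. Apply the law of large numbers to the first $i^*$ plans. With probability tending to one, the selected index satisfies $i\le i^*$ and $g_i\ge1/i-1/(2i^*)\ge 1/(2i^*)$. The commit stage lasts at least $q/2$ slots, and the test stage scores at least $-c_0\sqrt q$. For large $q$ the whole epoch lasts at most $q/2+2\sqrt q\le q$ slots. So its expected total score is at least $q/(4i^*)-o(q)$.

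At the start of the epoch $W\ge q$, and $W$ falls by at most one per slot. For large $q$, every clearing slot of the epoch therefore lowers $W$, and the change $\Delta W$ over the epoch is at most minus the total score. Thus there is a $q_0$ such that, for $q>q_0$,
\[
\bE\,\Delta W\le-\frac q{8i^*}\le-\frac{\bE[\text{length of the epoch}]}{8i^*}.
\]
Sum this over successive epochs and use $W\ge0$. From the start of any epoch, the expected time until an epoch starts with $q\le q_0$ is at most $8i^*W$. There are finitely many such starting states. From any state, the current epoch ends within a bounded time and with $W$ bounded. The chain is therefore positive recurrent.
\end{proof}

\section{Proof of Theorem 3}\label{s:words}

\subsection{Poisson Words}

A \emph{Poisson word} $X$ of length $T$ consists of independent Poisson processes $X_c$ on $[0,T]$, one for each letter $c$, where $X_c$ has rate $p_c$. Pairs, chains and online rules are defined as for ordinary words.

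A \emph{remainder of density $\alpha$} is a random subset $A$ of a Poisson word $X$ such that
\[
\bE|A_c|=\alpha p_cT\qquad\text{for every letter }c .
\]
The subset may depend on $X$ in any way. The \emph{$K$-fold repetition} of a remainder is formed by laying $K$ independent copies of $(A,X)$ end to end. It is again a remainder of density $\alpha$.

The next proposition says how much traffic each chain will carry. It is proved in Section \ref{s:one}.

\begin{proposition}\label{p:grid}
There are $\kappa=\kappa(d)\le(3\sqrt6+o(1))\sqrt d$ and numbers $0=u_0<u_1<\dots<u_\kappa=1$, depending only on $d$, with the following property. Put $\theta_i=u_i-u_{i-1}$. Fix $i$ and two remainders of the same length, with densities $1-u_{i-1}$ and $u_i$. Take independent $K$-fold repetitions of them, and let $T$ be their common length. Then there is a rule, online in the first, that builds a chain whose expected number of pairs of each letter $c$ is at least $(\theta_i-o(1))p_cT$ as $K\to\infty$.
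\end{proposition}

\subsection{The Counter-Current Construction}

\begin{proof}[Proof of Theorem \ref{t:words}]
Fix an integer $F>\kappa$ and a number $0<\eta<\min_i\theta_i$. We work with $2F$ independent Poisson words of equal length, called \emph{frames}:
\[
X^1,\dots,X^F\qquad\text{and}\qquad Y^1,\dots,Y^F .
\]
For $1-\kappa\le m\le F$ and $1\le i\le\kappa$, there is a \emph{meeting} $(m,i)$ between $X^m$ and $Y^{m+i}$, which serves chain $i$. A frame whose index is outside $\{1,\dots,F\}$ is absent. Order the meetings lexicographically. Then each $X$-frame meets the chains in the order $1,\dots,\kappa$, and each $Y$-frame meets them in the order $\kappa,\dots,1$.

A meeting removes points from its frames, either by pairing them or by discarding them. We show by induction that for each initial segment of the meetings there are a frame length $T$ and a randomized rule with the following properties.
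\begin{enumerate}
\item[(a)] The points left in each frame form a remainder. Each meeting $(m,i)$ in which the frame took part has lowered its density by exactly $\theta_i$.
\item[(b)] If both frames are present, meeting $(m,i)$ builds a chain between $X^m$ and $Y^{m+i}$, with an expected $(\theta_i-\eta)p_cT$ pairs of letter $c$.
\item[(c)] The rule is online in the concatenation $X^1\cdots X^F$. The outcome of meeting $(m,i)$ does not depend on $X^{m'}$ for $m'>m$.
\end{enumerate}
For the empty segment take $T=1$. Suppose now that the next meeting is $(m,i)$. If only one of its frames is present, discard the remaining points of that frame independently, with the probability that lowers its density by $\theta_i$. If neither is present, do nothing.

Suppose that both are present. By (a), the densities of $X^m$ and $Y^{m+i}$ are
\[
1-\sum_{l<i}\theta_l=1-u_{i-1}\qquad\text{and}\qquad1-\sum_{l>i}\theta_l=u_i .
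\]
These two remainders may be dependent, so we use copies. Take $KL$ independent copies of the entire system constructed so far. Form new frames, of length $T'=KLT$, by concatenating the corresponding frames of the copies. Properties (a)--(c) are preserved.

Divide the copies into $L$ consecutive groups of $K$. For each $g<L$, apply Proposition \ref{p:grid} to the remainder of $X^m$ in group $g$ and the remainder of $Y^{m+i}$ in group $g+1$. These are independent $K$-fold repetitions, as required. The resulting $L-1$ chains form a single chain. For large $K$ and $L$, it has an expected number of at least $(\theta_i-\eta)p_cT'$ pairs of each letter $c$.

Cancel each pair independently when it is formed, with a probability depending on its letter, so that this expectation is exactly $(\theta_i-\eta)p_cT'$. The points of a cancelled pair stay in their remainders. Then discard the remaining points of the two frames independently, so as to lower each density by a further $\eta$. This gives (a) and (b).

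For (c), note that the earlier meetings of $Y^{m+i}$ all have first coordinate less than $m$. Its remainder is therefore known before the reading of $X^m$ begins. When a point of $X^m$ is read, we know at once whether it survives the meetings $(m,1),\dots,(m,i-1)$. If it does, the rule of Proposition \ref{p:grid} decides on it at once. This completes the induction.

After the last meeting, concatenate the $X$-frames and concatenate the $Y$-frames. This gives two independent Poisson words of length $FT$. For each $i$, the pairs formed at the meetings $(m,i)$ make up one chain, because $m$ and $m+i$ increase together. These $\kappa$ chains are disjoint. By (b), each $X^m$ with $m\le F-\kappa$ has an expected $(1-\kappa\eta)T$ paired points. So the expected number of unpaired points of the $X$-word is at most $\epsilon FT$, where $\epsilon=\kappa\eta+\kappa/F$. This $\epsilon$ can be made as small as we like.

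Finally, take ordinary words of length $N$. Extend them indefinitely with independent letters, and separate consecutive letters by independent exponential gaps of mean one. Apply the rule on each of the first $\lfloor N/(FT)\rfloor$ intervals of length $FT$, concatenate the chains, and ignore pairs that use added letters. The expected number of unpaired letters of $X$ is at most $\epsilon N+FT+O(\sqrt N)$, and $Y$ has the same number. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{A Single Chain}\label{s:one}

It remains to prove Proposition \ref{p:grid}. In the next two lemmas, $A\subset X$ and $B\subset Z$ are independent $K$-fold repetitions of fixed remainders of length $T_0$. Their densities are $\alpha$ and $\beta$, and $T=KT_0$. We say that \emph{share $\theta$ is achievable} if there is a rule online in $A$, and also a rule online in $B$, that builds a chain with an expected number of at least $(\theta-o(1))p_cT$ pairs of each letter $c$, as $K\to\infty$.

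We use two facts. By the law of large numbers,
\begin{equation}\label{e:lln}
\frac1T\sum_c\frac{|A_c|}{p_c}\ \text{ converges in probability to a constant that is at most }\alpha d .
\end{equation}
Also, by the Cauchy--Schwarz inequality, an event of probability $o(1)$ contributes $o(T)$ to $\bE|A_c|$.

\begin{lemma}\label{l:end}
If $\alpha=1/(2d)$ and $\beta=1$, then share $\alpha$ is achievable.
\end{lemma}

\begin{proof}
Here $B=Z$ almost surely. Pair each successive point of $A$ with the first point of $Z$ that has the same letter and follows the previous partner. This rule is online in either word. Imagine $Z$ continued beyond $T$. Given $A$, the position of the last partner is a sum of independent exponential variables, with mean $\sum_c|A_c|/p_c$ and variance $\sum_c|A_c|/p_c^2$. By \eqref{e:lln} and Chebyshev's inequality, this position is less than $T$ with probability tending to one.
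\end{proof}

\begin{lemma}\label{l:win}
Let $w,\lambda,\gamma>0$ and let $s$ be a positive integer. Suppose that
\[
\gamma+\frac{\alpha dw^2}{2\lambda}<1,\qquad(w/\gamma)^s<\alpha,\qquad w+\lambda<\beta .
\]
Then the share
\[
\frac1s\big(\alpha-(w/\gamma)^s\big)\,w\,(\beta-w-\lambda)
\]
is achievable.
\end{lemma}

\begin{proof}
Put $\ell_c=w/p_c$. We first give the rule that is online in $A$. It assigns to most points of $A$ a short window in which to look for a partner.

\emph{Spacing.} Scan $A$ from the left. Keep a point of letter $c$ unless it is within $\ell_c/\gamma$ of the last kept point of that letter. This splits $A_c$ into groups, each beginning with a kept point. A point that is not among the first $s$ of its group has at least $s$ points of $X_c$ in the preceding interval of length $\ell_c/\gamma$. The expected number of such points of $X_c$ is at most $p_cT(w/\gamma)^s$. So the set $A'$ of kept points satisfies
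\begin{equation}\label{e:kept}
\bE|A'_c|\ge\frac1s\big(\alpha-(w/\gamma)^s\big)p_cT .
\end{equation}

\emph{Windows.} Let $x_1<x_2<\cdots$ be the kept points, with letters $c_1,c_2,\dots$. Starting from $x_0=\tau_0=0$, define
\begin{align*}
\Lambda_i(t)&=\sum_{1\le j<i}p_{c_j}(\tau_j+\ell_{c_j}-t)_+,\\
\tau_i&=\min\{t\ge\tau_{i-1}+\gamma(x_i-x_{i-1}):\ \Lambda_i(t)\le\lambda\}.
\end{align*}
The window of $x_i$ is $I_i=[\tau_i,\tau_i+\ell_{c_i})$. It can be computed when $x_i$ is read. Since $\tau_i-\tau_j\ge\gamma(x_i-x_j)$ for $j<i$, windows of the same letter are disjoint.

The waiting intervals $[\tau_{i-1}+\gamma(x_i-x_{i-1}),\tau_i)$ are disjoint. At every $t$ in one of them,
\[
\lambda<\sum_jp_{c_j}(\tau_j+\ell_{c_j}-t)\,\mathbf 1\{t\in I_j\}.
\]
The integral of the right side over all $t$ is $\sum_jw^2/(2p_{c_j})$. Hence, for every $i$,
\[
\tau_i\le\gamma T+\frac{w^2}{2\lambda}\sum_c\frac{|A_c|}{p_c}.
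\]
By \eqref{e:lln} and the first hypothesis, the event $\mathcal E$ that all windows lie in $[0,T-T_0]$ has probability tending to one.

\emph{Candidates.} Let $U$ be uniform on $[0,T_0]$ and independent of everything else. The \emph{candidates} of $x_i$ are the points of $B_{c_i}$ in $I_i+U$. Let $C_i$ be their number. Let $D_i$ be the number of candidates of $x_1,\dots,x_{i-1}$ that lie at or to the right of $\tau_i+U$. Call $x_i$ \emph{lucky} if $C_i=1$ and $D_i=0$.

Condition on $A$ and suppose that $\mathcal E$ holds. The mean measure $\nu$ of $B_{c_i}$ has period $T_0$ and mass $\beta p_{c_i}T_0$ per period. By Fubini's theorem,
\[
\bE C_i=\frac1{T_0}\int_{I_i}\nu([t,t+T_0])\,dt=\beta w .
\]
For upper bounds we may replace $B$ by the Poisson word $Z$. The points counted by $D_i$ have letters other than $c_i$, since windows of one letter are disjoint. Therefore
\[
\bE\,C_i(C_i-1)\le w^2,\qquad\bE\,C_iD_i\le w\Lambda_i(\tau_i)\le w\lambda .
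\]
The indicator that $x_i$ is lucky is at least $C_i-C_i(C_i-1)-C_iD_i$. So, given $A$ and on $\mathcal E$,
\begin{equation}\label{e:lucky}
\bP(x_i\text{ is lucky})\ge w(\beta-w-\lambda).
\end{equation}

\emph{The chain.} On reading $x_i$, pair it with its first candidate that lies to the right of all earlier partners, if there is one. If $x_i$ is lucky, all earlier partners lie to the left of $\tau_i+U$, so $x_i$ is paired. Now \eqref{e:kept} and \eqref{e:lucky} give the stated share.

\emph{The rule online in $B$.} Now $A$ is known in advance. Construct the kept points and the shifted windows as above, but with time reversed in both words. In the original direction of time, a kept point $x$ is lucky if it has exactly one candidate, and no later kept point has a candidate at or to the left of the right end of the shifted window of $x$. The bounds \eqref{e:kept} and \eqref{e:lucky} are unchanged.

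A point $z$ of $B$ is a candidate of at most one kept point $x$. On reading $z$, pair it with $x$ if $x$ lies to the right of all points of $A$ paired so far. Suppose that $x$ is lucky and $z$ is its candidate. Any earlier pair $(x',z')$ has $z'<z$. Then $x'$ is not later than $x$, because $x$ is lucky, and $x'\ne x$, because $x$ has only one candidate. So $x$ is paired, and the same share is achieved.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:grid}]
Let $1/(2d)\le\alpha\le1/2$ and $\beta\ge1-\alpha$. We apply Lemma \ref{l:win} with two choices of parameters. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $\alpha$ and $\beta$.

First take $s=3$, $\gamma=\frac12$, $\lambda=\frac18$ and $w=\frac18\min\{\alpha^{1/3},(\alpha d)^{-1/2}\}$. Then
\[
\frac{\alpha dw^2}{2\lambda}\le\frac1{16},\qquad(w/\gamma)^3\le\frac\alpha{64},\qquad\beta-w-\lambda\ge\frac14 .
\]
So the following share is achievable:
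\begin{equation}\label{e:f1}
\tfrac1{100}\min\big\{\alpha^{4/3},\sqrt{\alpha/d}\big\}.
\end{equation}

Second, for large $d$ and $\alpha\ge d^{-1/4}$, take
\[
s=1,\qquad\gamma=d^{-1/16},\qquad\lambda=\frac{1-\alpha}3,\qquad w^2=(1-2\gamma)\frac{2\lambda}{\alpha d}.
\]
Then $\gamma+\alpha dw^2/(2\lambda)=1-\gamma$, $w\le d^{-3/8}$ and $w/\gamma\le d^{-1/16}\alpha$. So the following share is achievable:
\begin{equation}\label{e:f2}
(1-o(1))\big(\tfrac23\big)^{3/2}(1-\alpha)^{3/2}\sqrt{\alpha/d}.
\end{equation}
Let $f(\alpha)$ be \eqref{e:f2} where it applies, and \eqref{e:f1} elsewhere.

Start from $u=\frac12$ and iterate $u\mapsto\max\{u-f(u),1/(2d)\}$ until $1/(2d)$ is reached. Take the points visited, together with $0$, and add their reflections $1-u$. These are the numbers $u_i$. They satisfy $u_{\kappa-i}=1-u_i$ and $\theta_{\kappa+1-i}=\theta_i$.

For $i=1$ and $i=\kappa$, the two densities in the proposition are $1$ and $1/(2d)=\theta_i$, so Lemma \ref{l:end} applies. For every other $i$, let $\alpha$ be the smaller of the two densities $1-u_{i-1}$ and $u_i$, and let $\beta$ be the larger. Then $1/(2d)\le\alpha\le\frac12$ and $\beta=1-\alpha+\theta_i\ge1-\alpha$. By construction $\theta_i\le f(\alpha)$. So share $\theta_i$ is achievable, online in whichever word we choose.

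It remains to count the steps of the iteration. Where \eqref{e:f1} is used, at most $1+100\max\{\alpha^{-1/3},\sqrt{\alpha d}\}$ steps start in an interval $(\alpha,2\alpha]$. Summing over dyadic $\alpha$ between $1/(4d)$ and $d^{-1/4}$ gives $O(d^{3/8})$ steps. For $u\ge d^{-1/4}$ we have $f(u)=o(u)$. Put
\[
\phi(u)=\sqrt{\frac u{1-u}},\qquad\text{so that}\qquad\phi'(u)=\tfrac12u^{-1/2}(1-u)^{-3/2}.
\]
By \eqref{e:f2}, each step from such a $u$ lowers $\phi$ by at least $(1-o(1))\frac12(\frac23)^{3/2}d^{-1/2}$. Since $\phi(\frac12)=1$, there are at most $(2(\frac32)^{3/2}+o(1))\sqrt d$ such steps. The reflection doubles the count, so
\[
\kappa(d)\le\big(4(\tfrac32)^{3/2}+o(1)\big)\sqrt d=(3\sqrt6+o(1))\sqrt d. \qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

The Proportional Scheduler reduced the number of queues at a node from the number of routes to the number $d$ of outgoing links. If batches of any size are allowed, no smaller number works in every network. For a fixed bound on batches, the number can be reduced to order $\sqrt d$, and no further.

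Several questions remain. We do not know whether $k^*(d,1)/\sqrt d$ converges. The dependence on $b$ is also open, since our lower bound grows like $\sqrt{bd}$ for $b\le d$ and our upper bound like $b\sqrt d$. The lower bound uses a schedule set that forces many nodes to act together. It does not apply to the input-queued switch, where far fewer than $\sqrt N$ queues may suffice. Finally, our frames lengthen at every meeting, and we have not tried to control delay. It would be valuable to know whether $O(\sqrt d)$ queues can be combined with moderate delay, or with the decomposed implementation that the Proportional Scheduler allows.

\begin{thebibliography}{99}

\bibitem{APP} M. Axenovich, Y. Person and S. Puzynina, \emph{A regularity lemma and twins in words}, J. Combin. Theory Ser. A 120 (2013); arXiv:1204.2180.

\bibitem{BDW} M. Bramson, B. D'Auria and N. Walton, \emph{Proportional switching in FIFO networks}, Oper. Res. 65 (2017); arXiv:1412.4390.

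\bibitem{B} P. J. Burke, \emph{The output of a queuing system}, Oper. Res. 4 (1956).

\bibitem{G} C. Groenland, T. Johnston, D. Kor\'andi, A. Roberts, A. Scott and J. Tan, \emph{Decomposing random permutations into order-isomorphic subpermutations}, arXiv:2202.10789.

\bibitem{JJS} B. Ji, C. Joo and N. B. Shroff, \emph{Throughput-optimal scheduling in multi-hop wireless networks without per-flow information}, IEEE/ACM Trans. Netw. 21 (2013); arXiv:1101.4211.

\bibitem{KHM} M. Karol, M. Hluchyj and S. Morgan, \emph{Input versus output queueing on a space-division packet switch}, IEEE Trans. Commun. 35 (1987).

\bibitem{KLM} M. Kiwi, M. Loebl and J. Matou\v sek, \emph{Expected length of the longest common subsequence for large alphabets}, Adv. Math. 197 (2005); arXiv:math/0308234.

\bibitem{KK} C. Kolias and L. Kleinrock, \emph{Throughput analysis of multiple input-queuing in ATM switches}, Broadband Communications (1996).

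\bibitem{LS} B. Li and R. Srikant, \emph{Queue-proportional rate allocation with per-link information in multihop wireless networks}, Queueing Syst. 83 (2016).

\bibitem{MMAW} N. McKeown, A. Mekkittikul, V. Anantharam and J. Walrand, \emph{Achieving 100\% throughput in an input-queued switch}, IEEE Trans. Commun. 47 (1999).

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{State-dependent criteria for convergence of Markov chains}, Ann. Appl. Probab. 4 (1994).

\bibitem{SS} S. M. Samuels and J. M. Steele, \emph{Optimal sequential selection of a monotone sequence from a random sample}, Ann. Probab. 9 (1981).

\bibitem{T} R. Tarjan, \emph{Sorting using networks of queues and stacks}, J. ACM 19 (1972).

\bibitem{TE} L. Tassiulas and A. Ephremides, \emph{Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks}, IEEE Trans. Automat. Control 37 (1992).

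\bibitem{W} N. Walton, \emph{Concave switching in single and multihop networks}, arXiv:1404.2725 (2014).

\end{thebibliography}
\end{document}
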